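# The Core with Weighted Seats

Claude

*Autonomous unpublished manuscript*

**Abstract.** If all seats of a committee are equally valuable, every approval election has a core-stable outcome: no group of voters can make all its members better off by using its share of the seats. We study elections in which seats have weights, each candidate can hold one seat, and a group's share of the seats must be spread over heavy and light ones. We show that core stability then fails beyond any constant number of seats. For every $K$ there is an election in which every outcome is blocked by a group whose members all gain more than $K$ times the weight of the heaviest seat. This remains true for weights that are arbitrarily close to one another, provided the number of seats is unrestricted. We also determine what can be guaranteed. If blocking additionally requires a relative gain of $\varepsilon$, then a tolerance of $O(\varepsilon^{-1}\log(1/\varepsilon))$ seats always suffices, while $\Omega(\varepsilon^{-1}/\log^4(1/\varepsilon))$ seats can be necessary as $\varepsilon\to0$.

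## 1 Introduction

The seats on a committee often differ in value: a chair counts for more than a deputy, and a deputy for more than an ordinary member. Chingoma, Endriss, de Haan, Haret and Maly [5] developed a theory of apportionment for this situation. They found that exact proportionality is out of reach, but that proportionality *up to one seat* and some stronger variants are attainable. Their voters each support one party, and each party has enough members to fill every seat (*full supply*). They propose multiwinner voting as a next step, and observe that their quota axioms become unsatisfiable as soon as full supply is dropped.

In multiwinner voting with approval ballots, the benchmark for proportionality is the *core* [1]. Becker, Greger and Peters [2] recently proved that the core is never empty when all seats are equal. Together, these two lines of work suggest that weighted seats should cost no more than a rounding error, so that some outcome is always in the core up to one seat, or at least up to a fixed number of seats.

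We show that this is false, and we identify the correct guarantee up to logarithmic factors.

**Related work.** First steps on multiwinner voting with weighted seats were taken by Chingoma [4, Chapter 5]. For equal seats and full supply, Brill et al. [3] showed that Proportional Approval Voting selects from the core.

Fain, Munagala and Shah [6] introduced approximations of the core with a multiplicative and an additive term. They obtained such guarantees under matroid, matching and packing constraints. In their definition, a group's utility for its proposal is scaled down by the group's size. This is weaker than the core of [1, 2] even for equal seats, and it is the latter that we generalise.

Our existence proof follows the strategy of Jiang, Munagala and Wang [8] and Munagala et al. [10]: round a stable fractional outcome, then recurse on the voters who lose out. Finally, attaching weights to candidates rather than seats leads to participatory budgeting, where the exact core can be empty [9, 11].

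**Contribution.** We let a group holding a fraction $\alpha$ of the votes claim at most $\alpha t$ of the $t$ heaviest seats, for every $t$. An outcome is in the *$(\varepsilon,K)$-core* if no group can use such a claim to raise the utility of each member above $1+\varepsilon$ times its current value plus $K$ times the heaviest weight. Let $K(\varepsilon)$ be the infimum of those $K$ for which this core is nonempty in all elections. Our main result is that $K(0)=\infty$ and that, for absolute constants $c_1,c_2>0$ and all sufficiently small $\varepsilon>0$,

$$\frac{c_1}{\varepsilon\,\log^4(1/\varepsilon)}\;\leqslant\;K(\varepsilon)\;\leqslant\;\frac{c_2\,\log(1/\varepsilon)}{\varepsilon}.$$

The lower bound is the main contribution. It shows that the theorem of [2] has no weighted counterpart with a constant additive error, even if all weights lie in $[1,1+\delta]$. The elections we construct are very large and use many distinct weights. The upper bound is an existence result, and we do not claim an efficient algorithm.

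We also record two short adaptations of known arguments. The claims of cohesive groups can always be met exactly, and under full supply the core up to one seat is nonempty.

**Outline.** Section 2 defines the model. Section 3 treats cohesive groups and full supply. Section 4 proves the upper bound and Section 5 the lower bound. Two probabilistic lemmas are proved in the Appendix.

## 2 The Model

Let $[k]=\{1,\dots,k\}$. An *election* consists of a set $N$ of $n$ voters, a finite set $C$ of candidates, an approval set $A_i\subseteq C$ for each voter $i$, and $k$ seats with positive rational weights $w_1\geqslant\dots\geqslant w_k$. The total weight is $\omega=\sum_t w_t$, and $N_c$ is the set of voters approving $c$.

A *seat assignment* $\boldsymbol s$ gives distinct candidates $s_t$ to the seats $t$ in some set $T\subseteq[k]$. The *utility* $u_i(\boldsymbol s)$ is the total weight of the seats held by members of $A_i$. Allowing empty seats is only a convenience, since they can be filled with candidates whom nobody approves.

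A *coalition* is a nonempty set $S\subseteq N$, and its *share* is $|S|/n$. Letting a coalition claim arbitrary seats of total weight up to its quota $\omega|S|/n$ is too generous. Several parties with few members may then all demand the same heavy seats [5, Appendix]. We therefore spread each claim over the weight vector.

**Definition 1 (Affordability).** A coalition with share $\alpha$ *can afford* an assignment to the seats in $T$ if $|T\cap[t]|\leqslant\alpha t$ for all $t\in[k]$.

The best affordable seats are those with indices $\lceil j/\alpha\rceil\leqslant k$ for $j=1,2,\dots$. Putting $w_{k+1}=0$, their total weight is

$$\sum_{t\in[k]}(w_t-w_{t+1})\lfloor\alpha t\rfloor\;\in\;(\alpha\omega-w_1,\ \alpha\omega].$$

So a coalition with enough candidates can claim its quota up to one seat, and never more than its quota.

**Definition 2 ($(\varepsilon,K)$-core).** A coalition $S$ *$(\varepsilon,K)$-blocks* $\boldsymbol s$ if it can afford an assignment $\boldsymbol y$ such that

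$$u_i(\boldsymbol y)>(1+\varepsilon)\,u_i(\boldsymbol s)+K w_1\qquad\text{for all } i\in S.$$

The *$(\varepsilon,K)$-core* consists of the assignments that no coalition $(\varepsilon,K)$-blocks. We call the $(0,K)$-core the *core up to $K$ seats*.

For equal weights, the $(0,0)$-core is the usual core. Our negative results carry over to any definition that gives coalitions larger claims.

**Example 1.** Let $\boldsymbol w=(10,6,4,2)$. Two voters approve $\{a,b\}$ and two approve $\{c,d\}$. Under $(c,d,a,b)$, the first two voters have utility 6. They can afford seats 2 and 4, worth 8, so they $(0,0)$-block. The assignment $(c,a,b,d)$ gives utilities 10 and 12 and is in the $(0,0)$-core. Indeed, coalitions of at most two voters can afford weight at most 8, and larger ones would need more than 22. △

Rescaling the weights changes nothing, so we assume $w_1=1$ unless stated otherwise.

We will also use fractional claims. A *plan* is a nonnegative matrix $x=(x_{ct})_{c\in C,\,t\in[k]}$ with $\sum_t x_{ct}\leqslant1$ for every $c$. It gives utility $u_i(x)=\sum_{c\in A_i}\sum_t w_tx_{ct}$. Let $X(\alpha)$ be the set of plans satisfying

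$$\sum_{c\in C}\sum_{t'\leqslant t}x_{ct'}\leqslant\alpha t\qquad\text{for all }t\in[k].$$

Every assignment affordable with share $\alpha$ is an integral plan in $X(\alpha)$.

**Lemma 1.** *Let $z^r\in X(\beta_r)$ be finitely many integral plans with $\sum_r\beta_r\leqslant1$. Then some assignment $\boldsymbol s$ satisfies $u_i(\boldsymbol s)\geqslant u_i(z^r)$ for all $i$ and $r$.*

*Proof.* Each candidate used by some plan requests the seat of smallest index that it has in any of the plans. At most $t$ candidates request a seat in $[t]$. Sort the candidates by their requests and give them seats $1,2,\dots$ in this order. Each receives a seat at least as heavy as the one it requested. ∎

## 3 Cohesive Groups and Full Supply

We first check that Definition 1 avoids the difficulty with limited supply. The following is a weighted form of *full justified representation*, and its proof uses the Greedy Cohesive Rule of Peters, Pierczyński and Skowron [11].

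**Proposition 2.** *Every election has an assignment $\boldsymbol s$ such that $\max_{i\in S}u_i(\boldsymbol s)\geqslant\min_{i\in S}u_i(\boldsymbol y)$ whenever a coalition $S$ can afford $\boldsymbol y$.*

*Proof.* Among the remaining voters, choose a coalition and an affordable, possibly empty, assignment that maximise the minimum utility in the coalition. Remove that coalition and repeat, always measuring shares relative to the original $n$. The shares sum to 1, so Lemma 1 merges the chosen assignments into one assignment $\boldsymbol s$.

Given $S$ and $\boldsymbol y$, consider the first round in which a member of $S$ is removed. The pair $(S,\boldsymbol y)$ was available in that round, so this member has utility at least $\min_{i\in S}u_i(\boldsymbol y)$. ∎

An election has *full supply* if each candidate belongs to a set of at least $k$ candidates with identical supporters. Here the swap argument of Brill et al. [3] extends to weights.

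**Proposition 3.** *Under full supply, the core up to one seat is nonempty.*

*Proof.* For $x>-1$, let $\Phi(x)=\sum_{j\geqslant1}\bigl(\frac1j-\frac1{j+x}\bigr)$. This function is concave and satisfies $\Phi(x+1)-\Phi(x)=1/(x+1)$. Hence, for $0<w\leqslant1$,

$$\Phi(u+w)-\Phi(u)\geqslant\frac{w}{u+1}\quad(u\geqslant0),\qquad \Phi(u)-\Phi(u-w)\leqslant\frac wu\quad(u\geqslant w).$$

Let $\boldsymbol s$ maximise $\sum_i\Phi(u_i(\boldsymbol s))$ among assignments filling every seat, and write $u_i=u_i(\boldsymbol s)$. Replacing $s_t$ by a copy of $c$ cannot increase this sum. Therefore

$$\sum_{i\in N_c}\frac{w_t}{u_i+1}\leqslant\sum_{i\in N_{s_t}}\frac{w_t}{u_i},$$

where voters approving both candidates contribute more on the right than on the left. Summing over $t$ gives $\sum_{i\in N_c}1/(u_i+1)\leqslant n/\omega$ for every $c$.

If $S$ were to $(0,1)$-block with an assignment $\boldsymbol y$ to the seats in $T$, then

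$$|S|<\sum_{i\in S}\frac{u_i(\boldsymbol y)}{u_i+1}\leqslant\frac n\omega\sum_{t\in T}w_t\leqslant|S|,$$

a contradiction. ∎

## 4 Approximate Core Stability

We now turn to arbitrary elections and arbitrary coalitions. Our starting point is a stable fractional plan, which we obtain from Scarf's theorem [12].

That theorem concerns a finite set $V$ of players and, for each nonempty $S\subseteq V$, a set $\Gamma(S)\subseteq\mathbb R^S$ that is nonempty, closed, downward closed and bounded above. Nonnegative numbers $\delta_S$ are *balancing* if $\sum_{S\ni i}\delta_S=1$ for all $i$. Suppose that, for all balancing numbers, $z\in\Gamma(V)$ whenever $z|_S\in\Gamma(S)$ for every $S$ with $\delta_S>0$. Then there is a $z\in\Gamma(V)$ such that no $\Gamma(S)$ contains a vector strictly larger than $z|_S$ in every coordinate.

**Lemma 4.** *For every nonempty $V\subseteq N$ and $\beta>0$, there is an $x\in X(\beta)$ with the following property. For all $\alpha>0$ and $y\in X(\alpha)$, fewer than $\alpha|V|/\beta$ voters in $V$ have $u_i(y)>u_i(x)$.*

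*Proof.* Let $\Gamma(S)$ consist of the vectors weakly below $(u_i(y))_{i\in S}$ for some $y\in X(\beta|S|/|V|)$.

Take balancing numbers $\delta_S$ and plans $y^S\in X(\beta|S|/|V|)$. Since $\sum_S\delta_S|S|=|V|$, the matrix $\sum_S\delta_Sy^S$ satisfies the prefix constraints of $X(\beta)$. In each row of mass greater than 1, keep only the unit of mass on the seats of smallest index. This gives a plan $\bar y\in X(\beta)$.

For any voter $i$, each row of $\sum_{S\ni i}\delta_Sy^S$ has mass at most 1 and is entrywise at most the corresponding untruncated row. Thus $u_i(\bar y)\geqslant\sum_{S\ni i}\delta_Su_i(y^S)$, and Scarf's condition holds.

Let $x\in X(\beta)$ give utilities at least those of Scarf's vector. If a set $S$ of at least $\alpha|V|/\beta$ voters strictly preferred $y\in X(\alpha)$ to $x$, then $y\in X(\beta|S|/|V|)$, contradicting the choice of that vector. ∎

Independent rounding preserves the utility of almost all voters. The proof is in the Appendix.

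**Lemma 5.** *Let $0<\gamma\leqslant1/10$ and $D=1+\lceil\gamma^{-1}\ln(16/\gamma^2)\rceil$. For every $0<\beta\leqslant1$, $x\in X(\beta)$ and $V\subseteq N$, there is an integral $z\in X(\beta)$ such that*

$$u_i(z)\geqslant(1-\gamma)^2u_i(x)-2D$$

*for all but at most $\gamma^2|V|/2$ voters in $V$.*

**Theorem 6.** *For every $\varepsilon\in(0,1]$ there is a $K=O(\varepsilon^{-1}\log(2/\varepsilon))$ such that every election has a nonempty $(\varepsilon,K)$-core.*

*Proof.* Put $\gamma=\varepsilon/10$ and $K=4D$. Let $V_0=N$, $\beta_0=1-\gamma$, and $\beta_r=\gamma2^{-r}$ for $r\geqslant1$.

While $V_r$ is nonempty, apply Lemma 4 to $(V_r,\beta_r)$ to obtain $x^r$, and round $x^r$ to $z^r$ by Lemma 5. Let $V_{r+1}\subseteq V_r$ be the set of exceptional voters. Then $|V_r|\leqslant(\gamma^2/2)^rn$, so the process terminates. Since $\sum_r\beta_r\leqslant1$, Lemma 1 merges the plans $z^r$ into an assignment $\boldsymbol s$.

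Suppose that a coalition $S$ with share $\alpha$ $(\varepsilon,K)$-blocks $\boldsymbol s$ using $y\in X(\alpha)$. For $i\in S\cap(V_r\setminus V_{r+1})$, we have

$$u_i(y)>(1+\varepsilon)\bigl((1-\gamma)^2u_i(x^r)-2D\bigr)+4D\geqslant(1+6\gamma)\,u_i(x^r).$$

So $i$ strictly prefers the plan $y/(1+6\gamma)\in X(\alpha/(1+6\gamma))$ to $x^r$. Applying Lemma 4 in each round yields

$$|S|\leqslant\frac{\alpha}{1+6\gamma}\sum_r\frac{|V_r|}{\beta_r}\leqslant\frac{\alpha n}{1+6\gamma}\left(\frac1{1-\gamma}+\frac{\gamma}{1-\gamma^2}\right)\leqslant\frac{1+4\gamma}{1+6\gamma}\,\alpha n<|S|,$$

a contradiction. ∎

The proof also excludes blocking by fractional plans. Since no utility exceeds $\omega$, choosing $\varepsilon=\sqrt{\ln\omega/\omega}$ gives a purely additive bound.

**Corollary 7.** *If $w_1=1$ and $\omega\geqslant2$, the core up to $O(\sqrt{\omega\log\omega})$ seats is nonempty.*

## 5 Core Stability up to $K$ Seats

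Can the factor $1+\varepsilon$ be dropped at a constant additive cost? Our main theorem says that it cannot, and that the trade-off in Theorem 6 is nearly optimal.

**Theorem 8.** *There is a constant $c_0>0$ with the following property. For every sufficiently large $K$, there is an election whose $(\varepsilon,K)$-core is empty for all $0\leqslant\varepsilon\leqslant c_0/(K\log^4K)$. This election has $K^{O(1)}$ distinct weights and at most $\exp(K^{O(1)})$ seats.*

We first show that seats of very different weights can act as separate divisible resources. We then construct an unstable economy with such resources.

### 5.1 Light Seats as Funds

**Definition 3 (Economy).** An *economy* has the following ingredients.

- A finite set of *blocs*, with positive rational masses summing to 1.
- A number $h\geqslant1$ of *major seats*, and $M\geqslant1$ *major candidates*, each approved by a set of blocs.
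- A number $L$ of *funds*, each of positive integer size $F$ and each with a nonempty finite set of *projects*. A project has one beneficiary bloc, a *rate* in $\{1,2\}$, and a positive integer *cap*.

An *outcome* selects at most $h$ major candidates and spends a nonnegative real amount on each project, respecting the caps and fund sizes. A bloc's utility is the number of selected candidates it approves, plus the sum of rate times amount over its projects.

An outcome is *$\kappa$-dominated* if there are a nonempty set of blocs, of total mass $\alpha$, and a second outcome that gives each of these blocs at least $\kappa$ more utility. The second outcome may use at most $\alpha h-1$ major seats and at most $\alpha F$ from each fund.

**Lemma 9.** *Consider an economy in which every outcome is $\kappa$-dominated and no utility exceeds $U$. Let the integer $Z\geqslant2$ bound $h$, $F$, $L$, all caps, and the total number of projects. Then there is an election with $w_1=1$, with $L+1$ distinct weights and at most $MZ^{O(L^2)}$ seats, that has the following property. For every assignment $\boldsymbol s$, some coalition $S$ can afford an assignment $\boldsymbol y$ with*

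$$u_i(\boldsymbol s)\leqslant U+1\quad\text{and}\quad u_i(\boldsymbol y)\geqslant u_i(\boldsymbol s)+\kappa-3\qquad\text{for all }i\in S.$$

*Proof.* Put $\eta=10^{-4}Z^{-6}$ and $\zeta=1/(8Z^2)$. Seats and candidates have levels $0,\dots,L$. Write $n_l$ for the number of candidates of level $l$.

Level 0 consists of $h$ seats of weight 1 and the $M$ major candidates. For $l=1,\dots,L$ in turn, put

$$\theta_l=\frac{\eta}{n_0+\dots+n_{l-1}}.$$

Create $F/(\eta^l\theta_l)$ seats of weight $\theta_l$. For each project of fund $l$ with cap $b$, create $b/(\eta^l\theta_l)$ candidates. All these numbers are integers, and the weights strictly decrease with the level. Each new level multiplies the number of candidates created so far by at most $Z^{O(L)}$. This gives the bound on the number of seats.

A random voter of a bloc approves the major candidates that the bloc approves. For each of the bloc's projects, with fund $l$ and rate $\rho$, she approves each of its candidates independently with probability $\rho\eta^l$. She approves nobody else. All probabilities and masses are rational, so a finite electorate realises these distributions and the masses exactly.

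An assignment $\boldsymbol s$ *induces* an outcome of the economy. Select the major candidates that occupy level-0 seats. On each project of fund $l$, spend $\eta^l\theta_l$ times the number of its candidates in level-$l$ seats. Let $v_j$ be the utility of bloc $j$ in this outcome, and let $i$ be a random voter of that bloc. We compare $u_i(\boldsymbol s)$ with $v_j$.

- *Candidates in seats of their own level* contribute $v_j$ in expectation. The random part is a sum of independent terms in $[0,\eta]$ with total mean at most $2Z^2$. Its variance is therefore at most $2Z^2\eta$.
- *Candidates in heavier seats* contribute at most $2Z^2\eta$ in expectation. Indeed, the seats of level $l$ have total weight at most $Z\eta^{-l}$, and a candidate of a later level is approved with probability at most $2\eta^{l+1}$.
- *Candidates in lighter seats* contribute at most $\eta$ per seat level, by the choice of $\theta_l$, and so at most $Z\eta$ in total.

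Consequently,

$$\mathbb E\,|u_i(\boldsymbol s)-v_j|\leqslant\sqrt{2Z^2\eta}+3Z^2\eta\leqslant\zeta.$$

Call $i$ *typical for $\boldsymbol s$* if $|u_i(\boldsymbol s)-v_j|\leqslant1$. By Markov's inequality, at most a fraction $\zeta$ of each bloc is atypical. This holds for every assignment.

Now fix $\boldsymbol s$. Take blocs of total mass $\alpha$ and an outcome witnessing that the induced outcome is $\kappa$-dominated. In the dominating outcome, multiply all project amounts by $1-2\zeta$, and round those of fund $l$ down to multiples of $\eta^l\theta_l$. This costs each bloc at most $4\zeta Z^2+2Z\eta\leqslant1$. The result is induced by an assignment $\boldsymbol y$ that places candidates only in seats of their own level. Choose $\boldsymbol y$ to use the last seats of each level.

Let $S$ consist of the voters in the dominating blocs who are typical for both $\boldsymbol s$ and $\boldsymbol y$. Its share is $\alpha'\geqslant(1-2\zeta)\alpha>0$. The assignment $\boldsymbol y$ uses at most a fraction $\alpha'$ of each level. For level 0, this follows from $\alpha h-1\leqslant\alpha'h$. Since $\boldsymbol y$ uses the last seats of each level, it also uses at most a fraction $\alpha'$ of every prefix $[t]$. So $S$ can afford $\boldsymbol y$, and the two inequalities follow from typicality. ∎

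### 5.2 An Economy without Stable Outcomes

Our economy has *insiders* and *outsiders*, who compete for the major seats. If the insiders hold too few of these, they block together with some of the outsiders. Otherwise, indivisibility leaves most groups of insiders with a poor member, and these poor members block together with all the outsiders. The funds make it costly to compensate a poor member, but allow any one member to make good use of her whole group's funds.

**Parameters.** Let $\kappa$ be a sufficiently large even integer, and put

$$G=2\lceil1000\ln\kappa\rceil,\qquad d=(2^{16}G\kappa)^2,\qquad\beta=\frac1{2G^2d},\qquad P=G^2-G+1,$$

$$a=\tfrac34d-\tfrac32\kappa,\qquad b=Ga,\qquad F=Pa=a+(G-1)b,\qquad p_0=\tfrac32(G-1)d.$$

For large $\kappa$, we have $4\leqslant G\leqslant\kappa$ and $e^{-G/576}\leqslant\beta/2$. Choose an integer $H$ such that $B=(G-1)H$ satisfies

$$\tfrac32d+8\kappa\leqslant B\leqslant\tfrac32d+9\kappa,$$

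and let $h=PH=GB+H$. Note that $\beta B\leqslant1$ and $\beta(2G-1)b\leqslant1$.

A *scheme* is a list of $G/2$ subsets $D_1,\dots,D_{G/2}$ of $[d]$, each of size $d/2$. For $\boldsymbol m\in\{0,\dots,h\}^d$ with coordinate sum $p$, define

$$\Delta_l=\sum_{j\in D_l}m_j-\frac p2,\qquad I=\frac{2}{3G}\sum_{l=1}^{G/2}|\Delta_l|.$$

We call $I$ the *imbalance* of the scheme at $\boldsymbol m$. Since $p_0/d$ lies halfway between two integers, a vector with sum close to $p_0$ is far from being constant. This gives the following lemma, proved in the Appendix.

**Lemma 10.** *There is a list of $R=\kappa^{O(1)}$ schemes such that, for every $\boldsymbol m\in\{0,\dots,h\}^d$ with $|p-p_0|<d/4$, all but at most $\beta R$ of them have imbalance $I\geqslant12G\kappa$.*

**Blocs.** There are three outsiders, each of mass $1/(3P)$. For each of the $R$ schemes there is a *group* of $G$ insiders, each of mass $(G-1)/(PR)$. The masses sum to 1.

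**Major candidates.** There are $h$ major seats, and $h$ copies of each of the following candidates.

- For each $j\in[d]$, a *balanced candidate of kind $j$*. In each group, member $2l-1$ approves it if $j\in D_l$, and member $2l$ approves it otherwise. Each insider thus approves exactly $d/2$ kinds.
- For each choice of one member from every group, a *targeted candidate*, approved by exactly the chosen insiders.
- For each outsider, a candidate approved by that outsider alone.

**Funds.** Each insider has a fund of size $F$. It has one *home project*, which benefits that insider at rate 1 and has cap $F$. For each of the other $G-1$ members of her group, it has a project that benefits that member at rate 2 and has cap $b$.

No utility exceeds $h+F+2(G-1)b\leqslant4G^2d$.

**Proposition 11.** *Every outcome of this economy is $\kappa$-dominated.*

*Proof.* Fix an outcome. Let it select $m_j$ balanced candidates of kind $j$, so $p=\sum_jm_j$ in total, and $f$ targeted candidates. Put $q=p+f$. The outsiders' utilities sum to at most $h-q$.

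*Case 1: $q\leqslant GB-\frac32(d+\kappa+1)$.* Take all insiders and a poorest outsider. Their mass is $\alpha=1-2/(3P)$, so

$$\alpha h=GB+\tfrac13H,\qquad\alpha F=F-\tfrac23a.$$

Keep the $q$ balanced and targeted candidates, and add one balanced candidate of each kind. Give the outsider $\kappa$ more seats than before. The number of major seats used is at most

$$q+d+\kappa+\tfrac13(GB+H-q)\leqslant GB+\tfrac13H-1.$$

This is less than $h$, so enough copies are available.

Reduce the amount on each home project by $\frac23a$, or to zero if it was smaller than that. In the first case, the fund now spends at most $F-\frac23a$. In the second, it spends at most $(G-1)b=F-a$. Every insider gains at least $\frac12d-\frac23a=\kappa$, and so does the outsider.

*Case 2: $q>GB-\frac32(d+\kappa+1)$.* The lower bound on $B$ gives $q\geqslant p_0$ and

$$\sigma:=q-(G-1)B-3\kappa-2\geqslant0.$$

We first bound the utility of a poorest member of a group. Members $2l-1$ and $2l$ obtain $p/2+\Delta_l$ and $p/2-\Delta_l$ from balanced candidates. Assign the multiplier $\lambda_g=2$ to the one who obtains less, and $\lambda_g=1$ to the other, breaking ties arbitrarily. Then $\sum_g\lambda_g=3G/2$. We bound the $\lambda$-weighted average utility of the group.

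- Balanced candidates contribute exactly $p/2-I$, where $I$ is the imbalance of the group's scheme at $\boldsymbol m$.
- Targeted candidates contribute at most $2f/(3G/2)\leqslant f/3$.
- The funds contribute at most $a+2(G-1)b$. To see this, note that $2\lambda_{g'}\geqslant\lambda_g$ for all members $g,g'$. The weighted utility from the fund of $g$ is therefore maximised by filling all rate-2 projects and spending the remaining $a$ at home. Doing so in every fund gives each member $a+2(G-1)b$.

Hence a poorest member has utility at most

$$a+2(G-1)b+\frac p2+\frac f3-I.\tag{1}$$

If $|p-p_0|\geqslant d/4$, call every group *active*. Otherwise, call a group active if $I\geqslant12G\kappa$. By Lemma 10, at least $(1-\beta)R$ groups are active.

Take all three outsiders and one poorest member of each active group. Their mass satisfies

$$\alpha\geqslant\frac{1+(1-\beta)(G-1)}P\geqslant\frac{(1-\beta)G}{P}.$$

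Thus $\alpha h\geqslant H+(1-\beta)B\geqslant H+B-1$ and $\alpha F\geqslant(1-\beta)b$.

Give each outsider $\kappa$ more seats than before. Select $\sigma$ copies of a targeted candidate approved by all the chosen insiders. The number of major seats used is at most

$$h-q+3\kappa+\sigma=H+B-2\leqslant\alpha h-1.$$

From every fund of an active group, spend $(1-\beta)b$ on the project benefiting the chosen member, and spend nothing else. She now has utility

$$(1-\beta)(2G-1)b+\sigma\geqslant(2G-1)b+\sigma-1.$$

We subtract (1), and use $b-a=\frac12p_0-\frac32(G-1)\kappa$ and $(G-1)B\leqslant p_0+9(G-1)\kappa$. Her gain is at least

$$(b-a)+\sigma-1-\frac p2-\frac f3+I\;\geqslant\;\frac{p-p_0}2+\frac{2f}3+I-11G\kappa.$$

Since $f\geqslant\max\{0,p_0-p\}$, this is at least

$$\frac{|p-p_0|}6+I-11G\kappa.$$

In an active group, either $|p-p_0|/6\geqslant d/24\geqslant12G\kappa$ or $I\geqslant12G\kappa$. So every chosen insider gains at least $G\kappa\geqslant\kappa$. ∎

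*Proof of Theorem 8.* Let $\kappa$ be the smallest even integer with $\kappa\geqslant2K$, and apply Lemma 9 to the economy above. We can take

$$U=4G^2d=O(K^2\log^4K),\qquad L=GR=K^{O(1)},\qquad Z=K^{O(1)}.$$

Moreover, $M=h(d+G^R+3)\leqslant\exp(K^{O(1)})$. This gives the stated bounds on the number of weights and seats.

If $\varepsilon\leqslant K/(2(U+1))$ and $K>6$, every member of the coalition provided by Lemma 9 satisfies

$$u_i(\boldsymbol y)\geqslant u_i(\boldsymbol s)+2K-3>(1+\varepsilon)\,u_i(\boldsymbol s)+K.$$

So every assignment is $(\varepsilon,K)$-blocked. ∎

### 5.3 Consequences

Taking $K$ to be a small constant multiple of $\varepsilon^{-1}/\log^4(1/\varepsilon)$ in Theorem 8, and combining with Theorem 6, we obtain the bounds announced in the introduction.

**Corollary 12.** *We have $K(0)=\infty$. As $\varepsilon\to0$,*

$$\Omega\!\left(\frac1{\varepsilon\log^4(1/\varepsilon)}\right)\leqslant K(\varepsilon)\leqslant O\!\left(\frac{\log(1/\varepsilon)}{\varepsilon}\right).$$

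The weights in Theorem 8 span an enormous range. For additive guarantees, this is not essential.

**Corollary 13.** *For all $K\geqslant0$ and $\delta>0$, there is an election with all weights in $[1,1+\delta]$ whose core up to $K$ seats is empty.*

*Proof.* We may assume that $\delta$ is rational. Take an election with $w_1=1$ whose core up to $K'$ seats is empty, where $K'\geqslant K(1+\delta)/\delta$. Replace each weight $w_t$ by $1+\delta w_t$, and append $n|C|$ seats of weight 1. Write $u_i'$ for the new utilities.

Let $\boldsymbol s'$ be an assignment in the new election, and let $\boldsymbol s$ be its restriction to the first $k$ seats. Then $u_i'(\boldsymbol s')\leqslant|A_i|+\delta u_i(\boldsymbol s)$. In the old election, some coalition $S$ $(0,K')$-blocks $\boldsymbol s$ using some $\boldsymbol y$.

Extend $\boldsymbol y$ by placing all remaining candidates in the seats $k+n,k+2n,\dots$. This is affordable because $S$ has share at least $1/n$. Each $i\in S$ now obtains

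$$|A_i|+\delta u_i(\boldsymbol y)>u_i'(\boldsymbol s')+\delta K'\geqslant u_i'(\boldsymbol s')+K(1+\delta).\qquad∎$$

**Table 1.** Core guarantees that hold in all elections of a given kind.

| | Full supply | Arbitrary supply |
|---|---|---|
| Equal weights | exact core [3] | exact core [2] |
| Arbitrary weights | core up to one seat (Proposition 3) | no constant number of seats suffices (Theorem 8); $K(\varepsilon)=\widetilde\Theta(1/\varepsilon)$ (Corollary 12) |

## 6 Conclusion and Future Work

We extended proportionality with weighted seats from party lists to arbitrary approval ballots. Unequal weights and limited supply can each be accommodated with an error of at most one seat, but together they rule out every constant additive approximation of the core (Table 1). Allowing a relative error $\varepsilon$ restores existence, at an additive cost that we determined up to logarithmic factors.

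Several questions remain open. The first is whether $K(\varepsilon)=\Theta(1/\varepsilon)$. The second concerns the purely additive error as a function of the number $k$ of seats, which our results place between $(\log k)^{\Omega(1)}$ and $O(\sqrt{k\log k})$. Third, our counterexamples use a growing number of distinct weights, so they do not settle what is possible with only two or three kinds of seat. Finally, it would be useful to achieve the guarantee of Theorem 6 in polynomial time.

## Appendix: Supplementary Material

### A.1 Supplementary Material for Section 4

*Proof of Lemma 5.* Independently for each candidate $c$, request seat $t$ with probability $(1-\gamma)x_{ct}$, and request nothing with the remaining probability. We use the standard bound

$$\mathbb E\,e^{\theta Y}\leqslant\exp\bigl((e^\theta-1)\,\mathbb EY\bigr),$$

which holds for all real $\theta$ when $Y$ is a sum of independent variables in $[0,1]$.

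Let $Q_t$ be the number of requests for seats in $[t]$. For each integer $j\geqslant1$, let $t_j$ be the largest $t\in[k]$ with $\beta t\leqslant j$. Then $\mathbb EQ_{t_j}\leqslant(1-\gamma)j$. Since $e^\gamma-1\leqslant\gamma+\frac34\gamma^2$, Markov's inequality gives

$$\Pr[Q_{t_j}\geqslant j-1+D]\leqslant\exp\bigl(-\gamma^2j/4-\gamma(D-1)\bigr).$$

These probabilities sum to at most $4\gamma^{-2}e^{-\gamma(D-1)}\leqslant1/4$. If none of the events occurs, taking $j=\lceil\beta t\rceil$ shows that $Q_t\leqslant\beta t+D$ for every $t$.

Let $Y_i$ be the total weight requested by the candidates in $A_i$. Its mean is $\mu_i=(1-\gamma)u_i(x)$. Since $1-e^{-\gamma}\geqslant\gamma(1-\gamma)$,

$$\Pr[Y_i<(1-\gamma)\mu_i-D]\leqslant e^{-\gamma D}\leqslant\gamma^2/16.$$

By Markov's inequality, this happens to more than $\gamma^2|V|/2$ voters in $V$ with probability at most $1/8$.

Fix a realisation that avoids both failures. Delete the $D$ requests with the smallest seat indices, or all requests if there are fewer. At most $\max\{0,Q_t-D\}\leqslant\beta t$ requests remain in $[t]$, so the remaining requests form an integral plan in $X(\beta)$. The deletion costs each voter at most $D$. ∎

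### A.2 Supplementary Material for Section 5

*Proof of Lemma 10.* Fix $\boldsymbol m$ with $|p-p_0|<d/4$, and put $z_j=m_j-p/d$. Since $G$ is even, $p_0/d$ is half an odd integer. Hence $|z_j|\geqslant1/4$ for all $j$. So $\sum_jz_j=0$ and $W:=\sum_jz_j^2\geqslant d/16$.

Let $\Delta$ be the sum of the $z_j$ over a uniformly random subset of $[d]$ of size $d/2$. The variance formula for sampling without replacement gives

$$\mathbb E\Delta^2=\frac{d}{4(d-1)}W\geqslant\frac W4.$$

By Hoeffding's comparison theorem [7, Theorem 4], the expectation of a continuous convex function of such a sum is at most its value under sampling with replacement. Therefore

$$\mathbb E\Delta^4\leqslant\frac12\sum_jz_j^4+\frac34W^2\leqslant\frac54W^2.$$

The Paley–Zygmund inequality now yields

$$\Pr\bigl[|\Delta|\geqslant\sqrt d/16\bigr]\geqslant\Pr\bigl[\Delta^2\geqslant\tfrac14\mathbb E\Delta^2\bigr]\geqslant\frac9{16}\cdot\frac{(\mathbb E\Delta^2)^2}{\mathbb E\Delta^4}\geqslant\frac9{320}>\frac1{36}.$$

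Choose the $G/2$ subsets of a scheme independently and uniformly. The expected number with $|\Delta_l|\geqslant\sqrt d/16$ is at least $G/72$. By the Chernoff bound, there are at least $G/144$ of them, except with probability at most $e^{-G/576}\leqslant\beta/2$. In that case,

$$I\geqslant\frac2{3G}\cdot\frac G{144}\cdot\frac{\sqrt d}{16}=\frac{2^{16}G\kappa}{3456}\geqslant12G\kappa.$$

Finally, choose $R=1+\lceil2\beta^{-2}d\ln(h+1)\rceil=\kappa^{O(1)}$ schemes independently. By Hoeffding's inequality [7, Theorem 1], more than $\beta R$ of them have $I<12G\kappa$ with probability at most

$$\exp(-R\beta^2/2)<(h+1)^{-d}.$$

There are at most $(h+1)^d$ vectors $\boldsymbol m$, so by the union bound some list works for all of them. ∎
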